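\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Reals}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\bF}{\mathbf{F}}

\title{Exact Neural MCMC Is Not Efficiently Universal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Involutive neural MCMC aims to combine the expressive power of a deep generative model with a chain that leaves the target invariant whatever the network has learned. We show that no method of polynomial cost can do both, provided that the decision linear assumption holds and the polynomial hierarchy does not collapse. We construct Gaussian mixtures that have an efficiently computable density and a polynomial-size generator with exponentially small error, on which every efficient scheme that is exact by construction is \emph{frozen}. For all parameters of polynomial length, the stationary chain spends any polynomial number of steps in the component where it started, one of exponentially many. This covers involutive networks with any number of Gaussian auxiliary variables, whether or not they preserve volume, and it covers nonreversible schemes. Under the decision linear assumption alone, we give efficiently samplable targets on which every polynomial-time training procedure returns a frozen chain. We also prove that some cryptographic assumption is necessary: without one-way functions, small volume-preserving involutive networks mix rapidly on every mixture of this form that has a small generator.
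\end{abstract}

\section{Introduction}

Neural MCMC methods learn the proposal of a Markov chain \cite{song,levy,sfm,egorov}. Their advantage over other learned samplers is that they are \emph{exact by construction}. The target is invariant for every setting of the weights, so poor training can slow the chain down but cannot change its stationary distribution.

The usual way to obtain exactness is to use a proposal with a tractable density, which excludes general feedforward generators. Spanbauer, Freer and Mansinghka \cite{sfm} proposed a way around this. Their networks are involutions of the state and some Gaussian auxiliary variables, so the acceptance ratio needs no proposal density. They proved that these networks are universal approximators of proposals, and suggested that this opens MCMC to the techniques used for GANs. Their theorem concerns the proposal before the accept--reject step, and does not bound the size of the network. What a user needs to know is the following.

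\begin{quote}
If a target has a tractable density and a small neural network generates it, does some small involutive network, or any other exact scheme, mix on it?
\end{quote}

The answer is no, in a strong sense. On the targets we construct, the chain does not even reach a second mode. Finding new modes is easy, since the generator produces one on demand. What no exact scheme can do is accept the move.

\medskip
\noindent\textbf{Contributions.}
\begin{enumerate}
\item We define \emph{efficient exact schemes}, a class that is restricted only by invariance and running time, and show that it contains Involutive Neural MCMC.
\item We construct \emph{self-signed targets}, Gaussian mixtures with tractable densities and small generators.
\item We prove that one family of these targets freezes all efficient exact schemes, for all parameters of polynomial length (Theorem~\ref{thm:main}). This uses one standard assumption from cryptography and one from complexity theory.
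\item We prove from the cryptographic assumption alone that efficient training fails on random self-signed targets (Theorem~\ref{thm:train}).
\item We prove that if one-way functions do not exist, the architecture of \cite{sfm} is efficiently universal for mixtures of this form (Theorem~\ref{thm:converse}).
\end{enumerate}

After fixing the setting (Section~\ref{sec:background}), we build the targets (Section~\ref{sec:targets}) and prove the main theorem (Section~\ref{sec:main}). We then turn to training (Section~\ref{sec:training}) and to the converse (Section~\ref{sec:converse}).

\section{Background}\label{sec:background}

Metropolis--Hastings updates with involutive proposals go back at least to Tierney \cite{tierney}, and many samplers can be written in this form \cite{neklyudov}. Methods that filter a GAN through a discriminator \cite{turner,implicit} work with arbitrary generators, but are exact only if the discriminator is. Our results indicate that this concession cannot be avoided.

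Several limitations of restricted models are known. The variance of the energy limits Metropolis algorithms with a given reference measure \cite{cps}. Volume preservation and layerwise invertibility limit normalizing flows \cite{draxler,koehler}. Pareek and Risteski \cite{pareek} used one-way permutations to show that an encoder may have to be much larger than a given generator. Their argument does not exclude a different generator for the same distribution.

The closest work in complexity theory concerns the compression of samplable sets with efficient membership tests \cite{tvz}, for which Wee \cite{wee} proved lower bounds relative to an oracle. Incompressibility obstructs reversible moves between a sparse set and the space around it. It does not obstruct moves \emph{within} the set, and these are the moves we have to exclude.

\subsection{Targets and exact schemes}

Let $\gamma$ be the standard Gaussian density, in any dimension. We identify bit strings with points of $\{\pm1\}^N$, and assume $N\ge20$. For such a point $x$, let $\nu_x$ be the density of $\mathcal N(x,N^{-2}\mathrm{Id})$. Let $\sgn\phi$ be the vector of signs of $\phi\in\Reals^N$, with $\sgn 0=1$. For a set $V\subseteq\{\pm1\}^N$, given by a Boolean circuit that tests membership, define
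\[
W_V=\gamma+\sum_{x\in V}\nu_x,\qquad p_V=\frac{W_V}{|V|+1}.
\]
The broad component $\gamma$ has negligible weight. It is included so that one call to the circuit gives the density at any point, up to an exponentially small relative error.

\begin{lemma}\label{lem:density}
If $x=\sgn\phi$, then
$0\le W_V(\phi)-\gamma(\phi)-\mathbf 1[x\in V]\,\nu_x(\phi)\le e^{-N^2/4}\gamma(\phi)$.
\end{lemma}

\begin{proof}
For $x'\ne x$ we have $r:=|\phi-x'|\ge1$ and $|\phi|^2\le2r^2+2N$. Hence $\nu_{x'}(\phi)/\gamma(\phi)\le N^Ne^{-N^2/2+N+1}$. Sum over $x'$ and use $N\ge20$.
\end{proof}

\begin{definition}[Efficient exact scheme]
A \textbf{scheme} assigns a Markov kernel $K_{\theta,V}$ on $\Reals^N$ to every parameter string $\theta$ and circuit $V$. It is \textbf{exact} if $p_V$ is invariant under $K_{\theta,V}$ for all $\theta$ and $V$.

For $x\in V$, let $\bar K(x,\cdot)$ be the law of $\sgn\phi'$ when $\phi\sim\nu_x$ and $\phi'\sim K_{\theta,V}(\phi,\cdot)$. The scheme is \textbf{efficient} if a randomized algorithm, given $\theta,V,x$ and an integer $t$, samples $\bar K(x,\cdot)$ to within $1/t$ in total variation, in time polynomial in $t$ and the length of its input.
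\end{definition}

A scheme may read the circuit for $V$, and $\theta$ may contain a generator for $p_V$ or any other advice. The size of a network will mean the number of bits needed to describe it. We use exactness mainly through the following inequality.

\begin{lemma}\label{lem:capacity}
For an exact scheme and any $S\subseteq\{\pm1\}^N$,
\[
\sum_{x\in V}\bar K(x,S)\le|S\cap V|+2 .
\]
\end{lemma}

\begin{proof}
Since $\sum_{x\in V}\nu_x\le W_V$ and $W_V$ is invariant, the left side is at most the $W_V$-mass of $\{\phi:\sgn\phi\in S\}$. The components in $S\cap V$ contribute at most $|S\cap V|$, and $\gamma$ contributes at most $1$. Each other component contributes at most $\nu_x(\sgn\phi\ne x)\le Ne^{-N^2/2}\le2^{-N}$.
\end{proof}

\subsection{Assumptions}

A function of $\lambda$ is \emph{negligible} if it is $O(\lambda^{-c})$ for every $c$. For each $\lambda\ge2$, fix groups $\G,\G_T$ of prime order $q>2^\lambda$, a generator of $\G$, and a nondegenerate bilinear pairing $\G\times\G\to\G_T$. Elements have unique encodings of length $\ell=\poly(\lambda)$. Polynomial-size circuits recognize encodings and compute the group operations and the pairing.

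Let $\F=\F_q$. For a matrix $X$ over $\F$, write $[X]$ for the matrix of the corresponding powers of the generator. Given such encodings, one can compute linear functions of the exponents and test quadratic equations in them. Let $\mathcal A$ be the set of matrices
\[
A=\begin{pmatrix}\alpha_1&0\\0&\alpha_2\\1&1\end{pmatrix},\qquad \alpha_1,\alpha_2\in\F\setminus\{0\}.
\]

\begin{itemize}
\item[(A1)] \textbf{Decision linear assumption} \cite{bbs}. For some such sequence of groups, polynomial-size circuits distinguish $([A],[Ar])$ from $([A],[\zeta])$ with only negligible advantage, where $A\in\mathcal A$, $r\in\F^2$ and $\zeta\in\F^3$ are uniform.
\item[(A2)] $\mathsf{coNP}\not\subseteq\mathsf{NP/poly}$. This holds unless the polynomial hierarchy collapses to its third level \cite{yap}.
\end{itemize}

Circuits sample uniform field elements by reducing long random integers. The resulting error is exponentially small, and we ignore it in the reductions.

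\section{Self-Signed Targets}\label{sec:targets}

Our targets are assembled from two building blocks.
\begin{itemize}
\item \textbf{Slots} hold elements of a recognizable set that depends on a formula. If the formula is unsatisfiable, every element comes from a seed. If it is satisfiable, the set is much larger, and the extra elements look like ordinary ones.
\item \textbf{Tags} are hash values that decide which slots must reveal their seeds.
\end{itemize}

\subsection{Slots}

A \emph{formula of size $\lambda$} is a 3CNF with $\lambda$ variables and $\lambda$ clauses, with repetitions allowed. Any 3CNF can be padded to this form.

We turn such a formula $F$ into $m=4\lambda$ quadratic forms in $n=3\lambda+1$ variables over $\F$. The variables are $v_0$, one variable for each variable of $F$, and two slack variables for each clause. Take the form $v_i(v_i-v_0)$ for each $i\ge1$. For a clause with slack variables $u,u'$, take
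\[
v_0\,(l_1+l_2+l_3-v_0-u-u'),
\]
where a positive literal is represented by $v_i$ and a negative one by $v_0-v_i$. Let $Q_1,\dots,Q_m$ be the symmetric matrices of these forms.

A common zero with $v_0=0$ is the zero vector. In a common zero with $v_0=1$, all variables are $0$ or $1$, and since $q>3$ every clause has a true literal. Conversely, a satisfying assignment extends to a common zero with $v_0=1$. So the forms have a nonzero common zero exactly when $F$ is satisfiable.

\begin{definition}[Slot]
Let $Z_F$ be the set of tuples $([A],[C],[P_1],\dots,[P_m])$ with $A\in\mathcal A$, $C\in\F^{3\times n}$ and $P_i\in\F^{3\times2}$ such that
\[
CQ_iC^\top=AP_i^\top+P_iA^\top\qquad(i=1,\dots,m).
\]
Let $\Omega=\mathcal A\times\F^{2\times n}\times\F^m$ be the set of \textbf{seeds}, and let $M=|\Omega|$. For a seed $\omega=(A,R,s)$, let $z_F(\omega)$ be the tuple with
\[
C=AR,\qquad P_i=\tfrac12ARQ_iR^\top+s_iAJ,\qquad J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.
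\]
\end{definition}

Membership in $Z_F$ can be tested with the pairing. The equations are those of the pairing-based proofs of Groth, Ostrovsky and Sahai \cite{gos} and Groth and Sahai \cite{gs}. We need to count their solutions.

\begin{lemma}\label{lem:slot}
\begin{enumerate}
\item[(i)] The map $z_F$ is an injection of $\Omega$ into $Z_F$.
\item[(ii)] If $F$ is unsatisfiable, it is a bijection.
\item[(iii)] If $F$ is satisfiable, there is a distribution $D_F$ on $Z_F$ that gives each point probability at most $1/(qM)$. Under (A1), circuits of any given polynomial size distinguish $D_F$ from $z_F(\omega)$, for uniform $\omega$, with an advantage that is negligible uniformly in $F$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows by substitution, using $J^\top=-J$ and the fact that $A$ has rank two.

Next we show that
\begin{equation}\label{eq:kernel}
A\Delta^\top+\Delta A^\top=0\quad\Longrightarrow\quad\Delta\in\F\cdot AJ.
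\end{equation}
Multiplying on the right by the transpose of a left inverse of $A$ shows that $\Delta=AX$ for some $X$. Then $A(X^\top+X)A^\top=0$, so $X$ is antisymmetric and hence a multiple of $J$. It follows that every tuple of $Z_F$ with $C=AR$ equals $z_F(A,R,s)$ for some $s$.

For (ii), take a tuple of $Z_F$ and a vector $b\ne0$ with $b^\top A=0$. The equations give $(C^\top b)^\top Q_i(C^\top b)=0$ for all $i$. Since $F$ is unsatisfiable, $C^\top b=0$. So the columns of $C$ lie in the column space of $A$, and $C=AR$ for some $R$.

For (iii), fix a common zero $w\ne0$ of the forms. Given $([A],[\zeta])$, choose $R$ and $s$ uniformly and set
\[
C=AR+\zeta w^\top,\qquad P_i=\tfrac12ARQ_iR^\top+\zeta(RQ_iw)^\top+s_iAJ.
\]
These matrices are linear in $(A,\zeta)$, so a polynomial-size circuit computes their encodings. Expanding $CQ_iC^\top$ and using $w^\top Q_iw=0$ shows that the tuple lies in $Z_F$.

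Let $D_F$ be its law when $A$ and $\zeta$ are uniform. The tuple determines $A$. It also determines $b^\top\zeta$, because $b^\top C=(b^\top\zeta)w^\top$. This leaves at most $q^2$ values of $\zeta$, and each of them determines $R$ and $s$. There are $q^3M$ equally likely choices of $(A,\zeta,R,s)$, so each point has probability at most $1/(qM)$.

If instead $\zeta=Ar$, then $C=AR'$ with $R'=R+rw^\top$. By \eqref{eq:kernel} the tuple is $z_F(A,R',s')$, where $s'-s$ does not depend on $s$. For fixed $(A,r)$ the map $(R,s)\mapsto(R',s')$ is therefore a bijection, and the tuple is $z_F$ of a uniform seed. So a distinguisher, with $F$ and $w$ as advice, would violate (A1).
\end{proof}

\subsection{Tags}

One slot is not enough, because its contents can be rerandomized reversibly without knowing the seed. For example, one can add $AJ$ to $P_1$. We block such moves with a hash function.

Let $\mathcal K=\G^{2\ell}$. A key $\kappa=(h_1,\dots,h_{2\ell})\in\mathcal K$ defines a map from $2\ell$ bits to $\ell$ bits by $b\mapsto\prod_ih_i^{b_i}$. Iterating it by the Merkle--Damg{\aa}rd construction gives a function $H_\kappa$ from strings of any fixed polynomial length to $\ell$ bits. If discrete logarithms in $\G$ are hard, as (A1) implies, then a polynomial-size circuit given a uniform $\kappa$ finds a collision of $H_\kappa$ with only negligible probability \cite{bgg,damgard}.

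The \textbf{tag} of $(\kappa,z)$ is the string $(\kappa,H_\kappa(z))$. Its length $L=2\ell^2+\ell$ does not depend on the length of $z$.

\subsection{The targets}

We use $k=2L$ slots, indexed by the pairs $j=(i,b)\in\{1,\dots,L\}\times\{0,1\}$. Each slot has its own formula.

\begin{definition}[Self-signed target]
Let $\bF=(F_j)_j$ be a $k$-tuple of formulas of size $\lambda$. Given $\kappa\in\mathcal K$ and $z=(z_j)_j\in\prod_jZ_{F_j}$, call slot $(i,b)$ \textbf{open} if bit $i$ of the tag of $(\kappa,z)$ equals $b$, and \textbf{closed} otherwise.

The set $V_\bF$ consists of the strings that list $\kappa$, $z$, and a seed $\omega_j$ with $z_{F_j}(\omega_j)=z_j$ for each open slot $j$. The \textbf{generator} $G_\bF$ draws $\kappa$ and all $k$ seeds uniformly, computes $z$ and the tag, and discards the seeds of the closed slots.
\end{definition}

Thus a state consists of a Lamport public key \cite{lamport} and a signature on that same key. The use of a tag to select one object from each pair is also familiar from non-malleable cryptography \cite{ddn}.

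With a fixed encoding, the strings of $V_\bF$ have a common length $N$ with $\lambda\le N\le\poly(\lambda)$. Membership is tested by a circuit of size $\poly(\lambda)$ that is easily built from $\bF$. By Lemma~\ref{lem:slot}(i), an element of $V_\bF$ is determined by $(\kappa,z)$.

\begin{lemma}\label{lem:generator}
If every $F_j$ is unsatisfiable, then $V=V_\bF$ has exactly $|\mathcal K|M^k$ elements, and the output of $G_\bF$ is uniform on it. Moreover, a ReLU network of size $\poly(\lambda)$ maps standard Gaussian noise to within $2^{-\lambda}$ of $p_V$ in total variation.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:slot}(ii), $G_\bF$ is a bijection from $\mathcal K\times\Omega^k$ to $V$. The network turns Gaussians into bits with steep ramps, simulates a circuit for $G_\bF$ gate by gate, and adds $\mathcal N(0,N^{-2}\mathrm{Id})$ noise. The ramps and the sampling of field elements can each be given total error $2^{-\lambda-2}$ at polynomial size. The omitted component $\gamma$ has weight less than $1/|V|\le2^{-\lambda-2}$.
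\end{proof}

\section{Non-Universality of Exact Schemes}\label{sec:main}

The kernel that redraws the state from $p_V$ is invariant for the target above, and the generator simulates it cheaply. But the generator is correct only because the formulas are unsatisfiable, and an exact scheme must remain invariant when they are not. We will show that parameters that move the chain amount to a short certificate of unsatisfiability. The idea of exploiting a false statement that cannot be efficiently refuted is taken from Ilango's effectively zero-knowledge proofs \cite{ilango}.

\subsection{Proof of non-universality}

\begin{theorem}[Exact schemes can be frozen]\label{thm:main}
Assume (A1) and (A2). For infinitely many $\lambda$ there is a set $V=V_\lambda$, with $|V|\ge2^\lambda$ and a membership circuit of size $\poly(\lambda)$, such that the following hold.
\begin{enumerate}
\item[(a)] A ReLU network of size $\poly(\lambda)$ generates $p_V$ from Gaussian noise, to within $2^{-\lambda}$ in total variation.
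\item[(b)] Fix any efficient exact scheme and any constant $c$. For all sufficiently large $\lambda$ in the family, all $T\le\lambda^c$, and all strings $\theta_1,\dots,\theta_T$ of length at most $\lambda^c$, the chain with $X_0\sim p_V$ and $X_t\sim K_{\theta_t,V}(X_{t-1},\cdot)$ satisfies
\[
\Pr\bigl[\sgn X_t=\sgn X_0\text{ for all }t\le T\bigr]\ge1-\lambda^{-c}.
\]
\end{enumerate}
\end{theorem}

So for any function of the mixture component, a run of polynomial length is worth a single sample.

The proof has three steps. First, a move to another component must open a slot that was closed. Second, a scheme cannot open a slot whose formula is satisfiable, provided that all the other formulas are unsatisfiable. Third, a covering argument turns these conditional certificates into a nondeterministic circuit for unsatisfiability.

Fix an efficient exact scheme and a constant $c$. For any tuple $\bF$ and string $\theta$, draw $x$ from $G_\bF$, and draw $x'\sim\bar K(x,\cdot)$ using the kernel $K_{\theta,V_\bF}$. Define
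\begin{align*}
\mu(\bF,\theta)&=\Pr[x'\ne x],\\
\rho_j(\bF,\theta)&=\Pr[x'\in V_\bF,\text{ and slot $j$ is closed in $x$ and open in $x'$}].
\end{align*}
In the next two lemmas, the negligible bounds are uniform over $\bF$, $j$, and all $\theta$ of length at most $\lambda^c$.

\begin{lemma}\label{lem:move}
Assume (A1). If every $F_j$ is unsatisfiable, then $\mu\le\sum_j\rho_j+\varepsilon(\lambda)$, where $\varepsilon$ is negligible.
\end{lemma}

\begin{proof}
Here $x$ is uniform on $V=V_\bF$. Applying Lemma~\ref{lem:capacity} to the complement of $V$ gives $\Pr[x'\notin V]\le2/|V|$.

Suppose that $x'\in V$ and that its tag differs from the tag of $x$. If bit $i$ of the new tag is $b$ and bit $i$ of the old tag is not, then slot $(i,b)$ is closed in $x$ and open in $x'$. This case has probability at most $\sum_j\rho_j$.

Suppose finally that $x'\in V$ and $x'\ne x$, but the tags agree. Then the two states have the same key $\kappa$, and their slot contents $z\ne z'$ collide under $H_\kappa$. A circuit given a uniform $\kappa$, with $\bF$ and $\theta$ as advice, can sample $x$ and simulate $x'$ to within $\lambda^{-d}$, for any fixed $d$. By collision resistance, this case has probability at most $2\lambda^{-d}$ for large $\lambda$. Since $d$ is arbitrary, the lemma follows.
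\end{proof}

\begin{lemma}\label{lem:sound}
Assume (A1). If $F_j$ is satisfiable and all the other formulas of $\bF$ are unsatisfiable, then $\rho_j$ is negligible.
\end{lemma}

\begin{proof}
Write $V=V_\bF$, and consider the following test of an element $z_j\in Z_{F_j}$. Draw $\kappa$ and the seeds of the other slots uniformly, and compute the tag. If slot $j$ is open, reject. Otherwise no seed is needed for $z_j$, and we obtain a state $x\in V$. Draw $x'\sim\bar K(x,\cdot)$, and accept if $x'$ belongs to
\[
S=\{x'\in V:\text{slot $j$ is open in }x'\}.
\]
If $z_j=z_{F_j}(\omega)$ for uniform $\omega$, the test accepts with probability $\rho_j$.

Now let $z_j\sim D_{F_j}$. By Lemma~\ref{lem:slot}, the test forms any given state $x$ with probability at most $1/(q|\mathcal K|M^k)$. On the other hand, $|S|\le|\mathcal K|M^k$. Indeed, in a state of $S$ the content of slot $j$ comes from a seed because the slot is open, and the content of every other slot comes from a seed because its formula is unsatisfiable. By Lemma~\ref{lem:capacity}, the test accepts with probability at most
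\[
\frac{1}{q|\mathcal K|M^k}\sum_{x\in V}\bar K(x,S)\le\frac{|\mathcal K|M^k+2}{q|\mathcal K|M^k}\le\frac3q .
\]
For every fixed $d$, a polynomial-size circuit performs the test to within $\lambda^{-d}$. Lemma~\ref{lem:slot}(iii) now gives $\rho_j\le3\lambda^{-d}$ for large $\lambda$.
\end{proof}

The condition on the other formulas matters. If two slots had the same formula, a scheme could pass hidden contents from one to the other, and this would certify nothing. The next lemma uses advice to supply formulas that are known to be unsatisfiable. Its covering argument follows Fortnow and Santhanam \cite{fs}.

\begin{lemma}\label{lem:cover}
Assume (A1) and (A2). For infinitely many $\lambda$ there is a tuple $\bF$ of unsatisfiable formulas of size $\lambda$ such that $\mu(\bF,\theta)\le\lambda^{-c}$ for every $\theta$ of length at most $\lambda^c$.
\end{lemma}

\begin{proof}
Suppose not, and let $\lambda$ be large. Let $U$ be the set of unsatisfiable formulas of size $\lambda$, and put $\delta=\lambda^{-c}/(2k)$. By Lemma~\ref{lem:move}, for every $\bF\in U^k$ there are a slot $j$ and a string $\theta$ of length at most $\lambda^c$ with $\rho_j(\bF,\theta)\ge\delta$.

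A \emph{context} consists of a slot $j$ and an assignment of formulas from $U$ to all other slots. It \emph{covers} a formula $F$ if placing $F$ in slot $j$ gives a tuple with $\rho_j\ge\delta$ for some $\theta$ of length at most $\lambda^c$.

Let $U'\subseteq U$ be nonempty, and draw $\bF$ uniformly from $(U')^k$. There is always a slot whose formula is covered by the context formed from the other slots. So some fixed slot $j$ has this property with probability at least $1/k$. Averaging over the other slots, some context covers at least a $1/k$ fraction of $U'$. Apply this repeatedly to the formulas not yet covered. Since $|U|\le(2\lambda)^{3\lambda}$, we obtain a list of at most $k\ln|U|+1=\poly(\lambda)$ contexts that together cover $U$.

Take this list and the circuits for the groups as advice. On input $F$, guess a context from the list and a string $\theta$ of length at most $\lambda^c$. Estimate $\rho_j$ to within $\delta/4$ by simulation, and accept if the estimate is at least $\delta/2$. If $F$ is unsatisfiable, some guess has $\rho_j\ge\delta$. If $F$ is satisfiable, every guess has $\rho_j<\delta/4$ by Lemma~\ref{lem:sound}.

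Polynomially many simulations make the failure probability of the estimate smaller than the reciprocal of the number of triples of formula, context and string. One choice of the random bits is then correct for all triples, and we add it to the advice. This places unsatisfiability in $\mathsf{NP/poly}$, contrary to (A2).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The simulation algorithm of a scheme determines $\bar K$, and there are countably many algorithms. List one efficient exact scheme for each algorithm that simulates such a scheme. The first $i$ schemes can be merged into one, which uses the first $i$ bits of $\theta$ to select among them.

Apply Lemma~\ref{lem:cover} to the merged scheme with $c=i+1$. We obtain $\lambda_i>\max(i,\lambda_{i-1})$ and a tuple $\bF_i$ of unsatisfiable formulas such that each of the first $i$ schemes has $\mu(\bF_i,\theta)\le\lambda_i^{-i}$ for all $\theta$ of length at most $\lambda_i^i$. Let $V_{\lambda_i}=V_{\bF_i}$. Lemma~\ref{lem:generator} gives (a) and the bound on $|V|$.

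For (b), fix a scheme and $c$, and let $i\ge2c+1$ be large enough that the scheme's algorithm is among the first $i$. By exactness, every $X_{t-1}$ has law $p_V$. Except with probability $1/|V|$, it is therefore drawn from $\nu_x$ with $x$ uniform on $V$, and then its sign is $x$ except with probability $2^{-N}$. Hence, writing $\lambda=\lambda_i$,
\[
\Pr[\sgn X_t\ne\sgn X_{t-1}]\le|V|^{-1}+2^{-N}+\lambda^{-2c-1}.
\]
A union bound over $t\le T$ completes the proof.
\end{proof}

The same proof applies on the discrete cube, to efficient schemes that preserve the uniform distribution on $V$, since these also satisfy Lemma~\ref{lem:capacity}. There the conclusion is that the chain does not move at all.

\subsection{Involutive networks give efficient exact schemes}

An \emph{involutive architecture} assigns to each $\theta$ a locally Lipschitz involution $f_\theta$ of $\Reals^{N+a}$, where the number $a$ of auxiliary variables is at most the length of $\theta$. We require that $f_\theta$ and $\log|\det Df_\theta|$ can be evaluated to $b$ binary places on $[-R,R]^{N+a}$, from the digits of the input, in time polynomial in $b$, $R$, $N$ and the length of $\theta$. Malformed parameters are assigned the identity.

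The volume-preserving networks of \cite{sfm}, with rational weights and ReLU or sigmoid activations, meet this requirement. Their Lipschitz constants are at most exponential in their size, and their log-determinants vanish.

The associated scheme draws $\pi\sim\gamma$, computes $(\phi',\pi')=f_\theta(\phi,\pi)$, and moves to $\phi'$ with probability
\[
\min\Bigl(1,\ \frac{W_V(\phi')\gamma(\pi')}{W_V(\phi)\gamma(\pi)}\,\bigl|\det Df_\theta(\phi,\pi)\bigr|\Bigr).
\]

\begin{lemma}
This scheme is exact and efficient.
\end{lemma}

\begin{proof}
Exactness is the standard validity of involutive Metropolis--Hastings updates \cite{tierney,neklyudov}.

For efficiency, sample polynomially many digits of $(\phi,\pi)$. Except with probability $1/(4t)$, this point lies in a box of polynomial side length, on which $|f_\theta|$ is at most exponential. We have $|\nabla\log W_V(\phi)|\le N^2(|\phi|+\sqrt N)$. So polynomially many digits of the input and output suffice to compute the logarithm of the acceptance ratio to within $1/(4t)$. We evaluate $W_V$ by Lemma~\ref{lem:density} if $t\le2^N$, and by summing over all components otherwise.

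It remains to read off the signs of the next state. With $b$ correct binary places, this can fail only if the next state is within $2^{-b}$ of a coordinate hyperplane. By invariance, $\nu_xK_{\theta,V}\le W_V$, so this has probability at most $(2^N+1)N^22^{-b}$. Taking $b=O(N+\log t)$ makes it less than $1/(4t)$.
\end{proof}

Theorem~\ref{thm:main} therefore says that no involutive network of polynomial size moves between the components of $p_V$, however the network is obtained. The same holds if the auxiliary variables are retained or partly refreshed between steps, because in stationarity each involutive update has the same law as above.

\section{Hardness of Training}\label{sec:training}

The targets of Theorem~\ref{thm:main} are not explicit, and this cannot be avoided in a statement about all schemes. If the targets could be recognized and their generators found in polynomial time, then the scheme that redraws from $p_V$ on those targets, and stays put on all others, would be exact and efficient.

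If the parameters must be found by training, then random targets suffice and (A2) is not needed. A \emph{trainer} is a polynomial-size randomized circuit that maps $\bF$ to parameters $\theta$. It can evaluate the density, inspect the generator, and draw samples from it. This includes the adversarial training of \cite{sfm,song}, run for polynomial time.

\begin{theorem}[Training returns a frozen chain]\label{thm:train}
Assume (A1). There is a distribution on tuples $\bF$, samplable by circuits of size $\poly(\lambda)$, with the following properties. Except with negligible probability, all the formulas are unsatisfiable, so that Lemma~\ref{lem:generator} applies. For every efficient exact scheme and every trainer, $\mathbb E\,\mu(\bF,\theta)$ is negligible, where $\theta$ is the trainer's output on $\bF$.
\end{theorem}

\begin{proof}
Let $\lambda'=\lfloor\lambda^\beta\rfloor$ for a small constant $\beta>0$. For a pair $([A],[\zeta])$ in the group with parameter $\lambda'$, the statement that $\zeta=Ar$ for some $r$ has a witness that a polynomial-size circuit can check. If $\beta$ is small enough, the Cook--Levin reduction expresses this statement as a formula of size $\lambda$. Obtain each $F_j$ in this way from an independent uniform pair. Each formula is satisfiable with probability at most $2^{-\lambda'}$.

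Fix $j$, and replace the pair that defines $F_j$ by a pair $([A],[Ar])$. A polynomial-size circuit can run the trainer and simulate the event that defines $\rho_j$, to any fixed inverse-polynomial accuracy. By (A1), the replacement changes $\mathbb E\,\rho_j$ by a negligible amount, uniformly in $j$.

After the replacement, $F_j$ is satisfiable, and the other formulas are unsatisfiable except with probability $k2^{-\lambda'}$. By Lemma~\ref{lem:sound}, $\mathbb E\,\rho_j$ is negligible after the replacement, and hence also before it. Summing over $j$ and applying Lemma~\ref{lem:move} gives the claim.
\end{proof}

By the union bound in the proof of Theorem~\ref{thm:main}, the trained stationary chain stays in its initial component for any polynomial number of steps, except with negligible probability.

\section{Universality Without One-Way Functions}\label{sec:converse}

Consider the following hypothesis.
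\begin{itemize}
\item[(I)] For every circuit $\Phi$ of size $s$ and every $\eta>0$, some circuit of size $\poly(s/\eta)$ finds a preimage of $\Phi(u)$ with probability at least $1-\eta$ over uniform $u$.
\end{itemize}
It holds if $\mathsf{NP}\subseteq\mathsf{P/poly}$. Its failure is a weak form of the existence of one-way functions.

\begin{theorem}[Efficient universality under (I)]\label{thm:converse}
Assume (I), and let $0<\eta\le1/16$. Suppose that $V$ has a membership circuit of size at most $s$, and that a circuit $G$ of size at most $s$ maps uniform bits to within $\eta$ of the uniform distribution on $V$. Then there is a volume-preserving involutive ReLU network of size $\poly(s/\eta)$ whose Metropolis--Hastings kernel $K$ satisfies
\[
\|\nu_xK^t-p_V\|_{\mathrm{TV}}\le e^{-t/512}+t\bigl(18\eta+O(e^{-N/2})\bigr)+|V|^{-1}
\]
for all $t\ge1$ and all but an $8\eta$ fraction of the points $x\in V$.
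\end{theorem}

So the conclusion of Theorem~\ref{thm:main}, even for the networks of \cite{sfm} alone, implies that (I) fails. We first construct an involution of bit strings, using hashing in the manner of Impagliazzo and Luby \cite{il}. We then realize it as a network.

\begin{lemma}\label{lem:bits}
Under the hypotheses of Theorem~\ref{thm:converse}, there is an involution $\iota$ of $\{\pm1\}^N\times\{0,1\}^a$ that preserves $V\times\{0,1\}^a$ and has a circuit of size $\poly(s/\eta)$, with the following property. Let $P(x,\cdot)$ be the law of the first part of $\iota(x,u)$ for uniform $u$. For all but an $8\eta$ fraction of $x\in V$, the law $P^t(x,\cdot)$ is within $e^{-t/512}+17\eta t$ of uniform on $V$ for all $t$.
\end{lemma}

\begin{proof}
Let $G$ have $d$ input bits and output law $p_G$. All but a $3\eta$ fraction of $x\in V$ satisfy
\begin{equation}\label{eq:flat}
\frac1{2|V|}\le p_G(x)\le\frac2{|V|}.
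\end{equation}
In particular $|V|\le2^{d+1}$. Put $b=\lceil\log_2(2^{d+3}/|V|)\rceil$. For a binary $b\times d$ matrix $E$ and $r\in\F_2^d$, let $\Phi(E,r)=(E,G(r),Er)$. Let $I$ be the inverter for $\Phi$ given by (I).

Call $(E,r)$ \emph{good} if $G(r)\in V$ and $I(\Phi(E,r))=(E,r)$. The map $\Phi$ is injective on good pairs. By running $I$ and checking its answer, we can recognize the images of good pairs and invert them.

Write $u=(E,y,E',r')$ with $y\in\F_2^b$. If $(E,x,y)=\Phi(E,r)$ for a good pair $(E,r)$, and $(E',r')$ is also good, set
\[
\iota(x;E,y,E',r')=(G(r');E',E'r',E,r).
\]
Let $\iota$ fix all other points. It exchanges the roles of the two good pairs, so it is an involution. Hence $P$ is symmetric on $V$, and the uniform distribution is stationary.

Let $B$ be the set of $x\in V$ that satisfy \eqref{eq:flat} and for which $I$ fails with probability at most $1/4$, given $G(r)=x$. By Markov's inequality, the second condition excludes $p_G$-mass at most $4\eta$, and hence at most a $5\eta$ fraction of $V$. So $|B|\ge(1-8\eta)|V|$.

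Let $w(x)$ be the probability that a uniform pair $(E,r)$ is good and has $G(r)=x$. For $x\in B$, another preimage of $x$ shares the value $Er$ with probability at most $2^{d+1-b}/|V|\le1/4$. If none does and $I$ succeeds, then $(E,r)$ is good. Thus $w(x)\ge p_G(x)/2\ge1/(4|V|)$.

For uniform $(E,y)$, the triple $(E,x,y)$ is the image of a good pair with probability $2^{d-b}w(x)$. Since $2^{d-b}\ge|V|/16$, we get
\[
P(x,x')\ge2^{d-b}w(x)w(x')\ge\frac1{256|V|}\qquad(x,x'\in B).
\]
Couple a chain started in $B$ with a stationary one. While both are in $B$, they merge with probability at least $1/512$ per step. At any given time, the stationary chain is outside $B$ with probability at most $8\eta$. The other chain can leave $B$ only if $G(r')\notin B$, which has probability at most $9\eta$ per step. This proves the bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
We conjugate a permutation by additive couplings, so that the inverse pass erases the intermediate results, as in reversible computation \cite{bennett}. Let $\sigma=1/N$, and let $h$ be a power of two comparable to $(\eta/(Ca))^2$, for a large constant $C$. The auxiliary variables are $\pi,\xi_2,\xi_3\in\Reals^a$ and $\xi_1\in\Reals^N$.

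Define $\mathrm{bit}(\pi)=\lfloor\pi/h\rfloor\bmod2$ coordinatewise. By the symmetry $\pi\mapsto-\pi$, it is uniform when $\pi\sim\gamma$. Let $g(\phi,\pi,\xi_1,\xi_2,\xi_3)$ multiply $\xi_1$ by $\sigma$ and $\xi_2,\xi_3$ by $h$, and then apply the three couplings
\begin{align*}
\xi_2&\leftarrow\xi_2+\mathrm{bit}(\pi),\\
\pi&\leftarrow\pi-h\,\mathrm{round}(\xi_2),\\
(\xi_1,\xi_3)&\leftarrow(\xi_1,\xi_3)+\iota(\sgn\phi,\mathrm{round}(\xi_2)).
\end{align*}
We replace the discontinuous functions by ReLU networks of size $\poly(s/\eta)$. In each coordinate, the replacement for $\sgn$ is exact outside $(-1/2,1/2)$, and the one for rounding is exact within $1/4$ of $\{0,1\}$. The one for $\mathrm{bit}$ is exact at points of absolute value at most $h^{-1/2}+1$ that are at least $h^2$ from $h\mathbb Z$. The circuit for $\iota$ is simulated gate by gate.

Let $\tau$ swap $\phi$ with $\xi_1$ and $\xi_2$ with $\xi_3$, and set $f=g^{-1}\circ\tau\circ g$. This is an involutive network in the sense of \cite{sfm}. It preserves volume because $g$ has constant Jacobian determinant.

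Take $x\in V$ and $\phi=x+\sigma\xi_0$ with $\xi_0\sim\gamma$. Except with probability $O(ah+e^{-N/2})$, the following all hold:
\begin{itemize}
\item $|\xi_0|^2\le4N$ and $|\xi_1|^2\le4N$;
\item every coordinate of $\pi,\xi_2,\xi_3$ is at most $h^{-1/2}$ in absolute value;
\item every coordinate of $\pi$ is at least $h^2$ from $h\mathbb Z$.
\end{itemize}
On this event, put $u=\mathrm{bit}(\pi)$ and $(x',u')=\iota(x,u)$. Then
\[
g(\phi,\pi,\xi_1,\xi_2,\xi_3)=(x+\sigma\xi_0,\ \pi-hu,\ x'+\sigma\xi_1,\ u+h\xi_2,\ u'+h\xi_3).
\]
Since $\mathrm{bit}(\pi+h(u'-u))=u'$ and $\iota(x',u')=(x,u)$, applying $\tau$ to this point gives the image under $g$ of
\[
\bigl(x'+\sigma\xi_1,\ \pi+h(u'-u),\ \xi_0,\ \xi_3,\ \xi_2\bigr).
\]
This is therefore the output of $f$.

By Lemma~\ref{lem:density}, for $x\in V$ and $|\xi|^2\le4N$ we have
\[
W_V(x+\sigma\xi)=\sigma^{-N}\gamma(\xi)\bigl(1+O((e^2/N)^N)\bigr).
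\]
So the factors $\gamma(\xi_0)$ and $\gamma(\xi_1)$ cancel in the acceptance ratio, which is $1+O(ah^{1/2}+e^{-N/2})$.

The variable $\xi_1$ is independent of $u$. Hence $\nu_xK$ is within $\eta+O(e^{-N/2})$ of $\sum_{x'}P(x,x')\nu_{x'}$, for every $x\in V$. Iterate this $t$ times, apply Lemma~\ref{lem:bits}, and add $1/|V|$ for the broad component of $p_V$.
\end{proof}

\section{Discussion}

Under (A1) and (A2), invariance for all parameters is incompatible with matching feedforward generators at polynomial cost. A better architecture cannot remove the obstruction, since the proof uses only invariance and running time. To handle every target that a small network can generate, a method must give up exactness by construction, or rely on an external guarantee that the generator is correct.

The results have limits. The targets are engineered, and we make no claim that typical posteriors behave like them. Theorem~\ref{thm:main} holds for infinitely many sizes, not for all. It concerns parameters that are chosen independently of the chain's state. It does not cover adaptive chains, or chains on extended spaces whose extra coordinates are not independent noise, such as ensembles or parallel tempering.

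A gap also remains between our assumptions and the failure of (I). We do not know whether one-way functions together with (A2) suffice to freeze exact schemes. On the positive side, the proof of Theorem~\ref{thm:converse} inverts only one function, a hashed version of the given generator. It therefore yields a small involutive sampler, with no unproved assumption, for any class of generators for which that inversion is efficient.

\begin{thebibliography}{99}
\bibitem{bgg} M. Bellare, O. Goldreich and S. Goldwasser. Incremental cryptography: the case of hashing and signing. CRYPTO, 1994.
\bibitem{bennett} C. H. Bennett. Logical reversibility of computation. \emph{IBM J. Res. Dev.} 17, 1973.
\bibitem{bbs} D. Boneh, X. Boyen and H. Shacham. Short group signatures. CRYPTO, 2004.
\bibitem{cps} S. Caracciolo, A. Pelissetto and A. D. Sokal. A general limitation on Monte Carlo algorithms of Metropolis type. \emph{Phys. Rev. Lett.} 72, 1994.
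\bibitem{damgard} I. Damg{\aa}rd. A design principle for hash functions. CRYPTO, 1989.
\bibitem{ddn} D. Dolev, C. Dwork and M. Naor. Nonmalleable cryptography. \emph{SIAM J. Comput.} 30, 2000.
\bibitem{draxler} F. Draxler, S. Wahl, C. Schn\"orr and U. K\"othe. On the universality of volume-preserving and coupling-based normalizing flows. ICML, 2024.
\bibitem{egorov} E. Egorov, R. Valperga and E. Gavves. Ai-Sampler: adversarial learning of Markov kernels with involutive maps. ICML, 2024.
\bibitem{fs} L. Fortnow and R. Santhanam. Infeasibility of instance compression and succinct PCPs for NP. \emph{J. Comput. Syst. Sci.} 77, 2011.
\bibitem{gos} J. Groth, R. Ostrovsky and A. Sahai. New techniques for noninteractive zero-knowledge. \emph{J. ACM} 59, 2012.
\bibitem{gs} J. Groth and A. Sahai. Efficient non-interactive proof systems for bilinear groups. EUROCRYPT, 2008.
\bibitem{ilango} R. Ilango. G\"odel in cryptography: effectively zero-knowledge proofs for NP with no interaction, no setup, and perfect soundness. FOCS, 2025.
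\bibitem{il} R. Impagliazzo and M. Luby. One-way functions are essential for complexity based cryptography. FOCS, 1989.
\bibitem{koehler} F. Koehler, V. Mehta and A. Risteski. Representational aspects of depth and conditioning in normalizing flows. ICML, 2021.
\bibitem{lamport} L. Lamport. Constructing digital signatures from a one way function. SRI Technical Report CSL-98, 1979.
\bibitem{levy} D. Levy, M. D. Hoffman and J. Sohl-Dickstein. Generalizing Hamiltonian Monte Carlo with neural networks. ICLR, 2018.
\bibitem{implicit} K. Neklyudov, E. Egorov and D. Vetrov. The implicit Metropolis--Hastings algorithm. NeurIPS, 2019.
\bibitem{neklyudov} K. Neklyudov, M. Welling, E. Egorov and D. Vetrov. Involutive MCMC: a unifying framework. ICML, 2020.
\bibitem{pareek} D. Pareek and A. Risteski. The effects of invertibility on the representational complexity of encoders in variational autoencoders. arXiv:2107.04652, 2021.
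\bibitem{song} J. Song, S. Zhao and S. Ermon. A-NICE-MC: adversarial training for MCMC. NeurIPS, 2017.
\bibitem{sfm} S. Spanbauer, C. Freer and V. Mansinghka. Deep involutive generative models for neural MCMC. arXiv:2006.15167, 2020.
\bibitem{tierney} L. Tierney. A note on Metropolis--Hastings kernels for general state spaces. \emph{Ann. Appl. Probab.} 8, 1998.
\bibitem{tvz} L. Trevisan, S. Vadhan and D. Zuckerman. Compression of samplable sources. \emph{Comput. Complexity} 14, 2005.
\bibitem{turner} R. Turner, J. Hung, E. Frank, Y. Saatchi and J. Yosinski. Metropolis--Hastings generative adversarial networks. ICML, 2019.
\bibitem{wee} H. Wee. On pseudoentropy versus compressibility. CCC, 2004.
\bibitem{yap} C. K. Yap. Some consequences of non-uniform conditions on uniform classes. \emph{Theoret. Comput. Sci.} 26, 1983.
\end{thebibliography}

\end{document}
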